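# On Zero Duality Gap for Multi-Carrier MIMO Ad Hoc Networks under Gaussian Fading: A Short Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Liu, Hou, Shi, and Sherali showed that weighted sum-rate maximization in a multi-carrier MIMO (MC-MIMO) ad hoc network has a concave perturbation function, and hence no duality gap, when the number of subcarriers is large. Their argument divides each subcarrier into subbands. Known proofs that leave fading subcarriers undivided invoke Lyapunov's convexity theorem. In this paper, we give a proof that needs neither, for power allocations that adapt to the channel state under average power constraints. Under Rayleigh fading, the common phase of the channel gains is uniformly distributed and has no effect on any rate. It can therefore serve as a time-sharing variable, and concavity follows from a change of variables for every number of subcarriers. The same calculation covers divisible subcarriers under any fading law with a finite logarithmic moment. A short limiting argument covers undivided subcarriers under Gaussian fading that is not circularly symmetric.

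**Categories and Subject Descriptors:** C.2.1 [Computer-Communication Networks]: Wireless communication; G.1.6 [Numerical Analysis]: Optimization

**General Terms:** Performance, Theory

**Keywords:** MIMO, Multi-Carrier Systems, Duality Gap, Time Sharing

## 1. INTRODUCTION

The capacity of an MC-MIMO ad hoc network depends on how its links spread their power over antennas, subcarriers, and fading states. Because the links interfere, maximizing the weighted sum of their rates (the MWSR problem) is a non-convex problem. Its Lagrangian dual separates over subcarriers, but this helps only if the primal and dual values agree.

The main theorem of Liu *et al.* [6, Theorem 2] supplies this agreement. It states that, for sufficiently many subcarriers, the optimal value is a concave function of the power budgets. To prove such a statement, one must combine two power allocations into a third that averages their rates and powers. Two ways of doing so are known, and each has a cost:

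- **Dividing the Subcarriers:** The proof in [6] runs the two allocations on complementary subbands of each subcarrier. The result varies within a subcarrier, whereas problem (2) of [6] has one covariance matrix per link and subcarrier.

- **Dividing the Fading States:** The proofs in [10, 11] run the two allocations on complementary sets of fading states. These sets must split several integrals in the same ratio, and their existence comes from Lyapunov's theorem on vector measures.

The goal of this paper is to replace both by an explicit formula. Rayleigh fading already contains a uniform random variable on which no rate depends, namely the common phase of the gains. We simply run the two allocations on complementary arcs of this phase.

### 1.1 Summary of Main Results

We assume throughout that allocations may depend on the channel state and that the channel has a finite logarithmic moment, as Gaussian channels do. Our results are as follows:

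- We prove concavity and a zero duality gap for every number of subcarriers in two settings (Theorems 1 and 2). The first is the undivided problem stated in [6], under Rayleigh fading. The second is the divisible problem used in the proof in [6], under any fading law. The argument uses only Tonelli's theorem, a change of variables, and one supporting hyperplane.

- We extend both conclusions for the undivided problem to every law in which the real part of one gain has a density (Theorem 3). This includes non-degenerate Gaussian fading with arbitrary means and arbitrary dependence among the channel matrices.

- We show that, with neither fading nor divisible subcarriers, concavity can fail however many subcarriers there are (Proposition 1).

Our contribution is the proof. The conclusions of Theorems 2 and 3 can also be reached by the method of [10, 11]. We do not address the algorithms of [6] or their convergence.

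### 1.2 Paper Organization

Section 2 sets up the model. Section 3 contains the short proof, and Section 4 treats other channel laws. Section 5 discusses earlier work, and Section 6 concludes.

## 2. NETWORK MODEL AND PROBLEM FORMULATION

We write $\mathbf A^\dagger$ for the conjugate transpose, $|\mathbf A|$ for the determinant, $\mathbf 1$ for the all-ones vector, and $j=\sqrt{-1}$. Inequalities between vectors hold componentwise.

As in [6], there are $K$ links with $N$ antennas per node, and $M\ge1$ subcarriers that share a bandwidth $B$. The gain matrix from transmitter $i$ to receiver $k$ on subcarrier $m$ is $\mathbf H_{ik}^{(m)}\in\mathbb C^{N\times N}$. The channel state $\mathbf H$ is the collection of all these matrices, and $\|\mathbf H\|$ is its Euclidean norm. Our standing assumption is

$$\mathbb E\log(1+\|\mathbf H\|^2)<\infty. \tag{1}$$

An *allocation* is a collection $\mathbf X=\{\mathbf X_k^{(m)}\}$ of $N\times N$ positive semidefinite matrices. The cap $\mathrm{Tr}(\mathbf X_k^{(m)})\le 1$ mentioned in [6] may be imposed or omitted without changing any proof below. Given constants $\rho_{ik}\ge0$, the rate and power of link $k$ are

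$$r_k(\mathbf H,\mathbf X)=\frac BM\sum_{m=1}^M\log_2\left|\mathbf I+\rho_{kk}\mathbf H_{kk}^{(m)}\mathbf X_k^{(m)}\mathbf H_{kk}^{(m)\dagger}\big(\mathbf R_k^{(m)}\big)^{-1}\right|,\qquad p_k(\mathbf X)=\sum_{m=1}^M\mathrm{Tr}\big(\mathbf X_k^{(m)}\big),$$

where $\mathbf R_k^{(m)}=\mathbf I+\sum_{i\ne k}\rho_{ik}\mathbf H_{ik}^{(m)}\mathbf X_i^{(m)}\mathbf H_{ik}^{(m)\dagger}$.

Let $F(\mathbf H,\mathbf X)=(r_1,\dots,r_K,p_1,\dots,p_K)$. This function is continuous. Each gain matrix appears together with its conjugate transpose, so

$$F(e^{j\theta}\mathbf H,\mathbf X)=F(\mathbf H,\mathbf X)\quad\text{for all real }\theta. \tag{2}$$

Since $\mathbf R_k^{(m)}\succeq\mathbf I$, each determinant above lies between $1$ and $(1+\rho_{kk}\|\mathbf H\|^2p_k)^N$. Hence

$$0\le r_k\le BN\left[\log_2(1+\rho_{kk}\|\mathbf H\|^2)+\frac{p_k}{\ln 2}\right]. \tag{3}$$

Allocations in [6] depend on the channel state, as equations (2), (9), and (10) there show. That paper uses two kinds of policies, and we treat both.

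- **Undivided model** (problem (2) of [6]). A policy is a Borel map $\mathbf Q$ from channel states to allocations. Its performance is
$$J(\mathbf Q)=\mathbb E\,F(\mathbf H,\mathbf Q(\mathbf H)).$$

- **Divisible model** (the matrices $\mathbf Q(f)$ in Section 3.2 of [6]). A policy is a Borel map $\mathbf Q(t,\mathbf H)$ that may also depend on the relative frequency $t\in[0,1)$ within each subcarrier. Its performance is
$$J(\mathbf Q)=\int_0^1\mathbb E\,F(\mathbf H,\mathbf Q(t,\mathbf H))\,dt.$$

Write $J(\mathbf Q)=(\bar{\mathbf r}(\mathbf Q),\bar{\mathbf p}(\mathbf Q))$ for the average rates and powers. We consider policies with finite average powers, whose average rates are then finite by (1) and (3). Given weights $w_k$, put $C(\mathbf Q)=\sum_kw_k\bar r_k(\mathbf Q)$. The problem is

$$\textbf{MWSR}:\quad\text{Maximize } C(\mathbf Q)\quad\text{subject to }\bar{\mathbf p}(\mathbf Q)\le\mathbf 1.$$

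## 3. A SHORT PROOF OF ZERO DUALITY GAP

Section 3.1 gives the standard passage from concavity to a zero duality gap. Section 3.2 proves concavity.

### 3.1 Concavity and Zero Duality Gap

*Definition 1.* The perturbation function and the dual function of MWSR are

$$\nu(\mathbf y)=\sup\{C(\mathbf Q):\bar{\mathbf p}(\mathbf Q)\le\mathbf 1+\mathbf y\},\qquad\Theta(\mathbf u)=\sup_{\mathbf Q}\big\{C(\mathbf Q)-\langle\mathbf u,\bar{\mathbf p}(\mathbf Q)-\mathbf 1\rangle\big\}.$$

For $\mathbf y\ge-\mathbf 1$, the zero policy is feasible, and $\nu(\mathbf y)$ is finite by (1) and (3). For all other $\mathbf y$, we have $\nu(\mathbf y)=-\infty$. Thus concavity needs to be checked only on $\{\mathbf y\ge-\mathbf 1\}$. We use suprema so that optimal policies need not be assumed to exist.

**THEOREM 1.** *In either model, if $\nu$ is concave, then $\min_{\mathbf u\ge\mathbf 0}\Theta(\mathbf u)=\nu(\mathbf 0)$.*

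PROOF. A finite concave function on a convex subset of $\mathbb R^K$ has a supporting hyperplane at each interior point [12, Theorem 23.4]. So there is a vector $\mathbf u^*$ such that

$$\nu(\mathbf y)\le\nu(\mathbf 0)+\langle\mathbf u^*,\mathbf y\rangle\quad\text{for all }\mathbf y\ge-\mathbf 1.$$

Since $\nu$ is non-decreasing, $\mathbf u^*\ge\mathbf 0$. For any policy $\mathbf Q$, the choice $\mathbf y=\bar{\mathbf p}(\mathbf Q)-\mathbf 1$ gives $C(\mathbf Q)\le\nu(\mathbf y)\le\nu(\mathbf 0)+\langle\mathbf u^*,\mathbf y\rangle$. Hence $\Theta(\mathbf u^*)\le\nu(\mathbf 0)$. Conversely, restricting the supremum in $\Theta$ to feasible policies gives $\Theta(\mathbf u)\ge\nu(\mathbf 0)$ for all $\mathbf u\ge\mathbf 0$. □

### 3.2 Perturbation Function under Rayleigh Fading

We call the fading *circular* if $e^{j\theta}\mathbf H$ has the same law as $\mathbf H$ for every real $\theta$, and some fixed entry $h$ of $\mathbf H$ is almost surely non-zero. Rayleigh fading, in which the gains are jointly circularly symmetric complex Gaussian, is circular. The gains may be independent, or correlated across antennas, links, and subcarriers.

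The idea is to show that, under circular fading, the phase of $h$ plays the role that frequency plays in the divisible model. Write

$$h=|h|e^{j2\pi\tau}\ \text{ with }\tau\in[0,1),\qquad\mathbf G=e^{-j2\pi\tau}\mathbf H.$$

The map $\mathbf H\mapsto(\tau,\mathbf G)$ is a Borel change of coordinates. It takes the states with $h\neq0$ bijectively onto $[0,1)\times\{\text{states with }h>0\}$. Apart from the null set $\{h=0\}$, a policy in the undivided model is therefore the same thing as an allocation-valued Borel function

$$\mathbf Q(t,\mathbf G):=\mathbf Q(e^{j2\pi t}\mathbf G).$$

**LEMMA 1.** *In the undivided model with circular fading, every policy satisfies*

$$J(\mathbf Q)=\int_0^1\mathbb E\,F(\mathbf G,\mathbf Q(t,\mathbf G))\,dt. \tag{4}$$

PROOF. All components of $F$ are non-negative, so Tonelli's theorem lets us exchange integrals. We have

$$\begin{aligned}J(\mathbf Q)&=\int_0^1\mathbb E\,F\big(e^{j2\pi s}\mathbf H,\mathbf Q(e^{j2\pi s}\mathbf H)\big)\,ds\\&=\mathbb E\int_0^1F\big(\mathbf G,\mathbf Q(e^{j2\pi(s+\tau)}\mathbf G)\big)\,ds\\&=\mathbb E\int_0^1F\big(\mathbf G,\mathbf Q(e^{j2\pi t}\mathbf G)\big)\,dt.\end{aligned}$$

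The three equalities use, in order, the invariance of the law of $\mathbf H$, identity (2), and periodicity in $s$. □

We can now prove the main result.

**THEOREM 2.** *Let $M\ge1$ and assume (1). Consider either the undivided model with circular fading, or the divisible model with any fading. Then the set of achievable vectors $J(\mathbf Q)$ is convex, $\nu$ is concave, and the duality gap is zero.*

PROOF. Formula (4) holds in the first case by Lemma 1, and in the second case by definition with $\mathbf G=\mathbf H$. Given policies $\mathbf Q_1,\mathbf Q_2$ and $0<\mu<1$, define

$$\mathbf Q(t,\mathbf G)=\begin{cases}\mathbf Q_1\!\left(\dfrac t\mu,\mathbf G\right),&0\le t<\mu,\\[2ex]\mathbf Q_2\!\left(\dfrac{t-\mu}{1-\mu},\mathbf G\right),&\mu\le t<1.\end{cases} \tag{5}$$

Splitting the integral in (4) at $\mu$ and rescaling each piece gives

$$J(\mathbf Q)=\mu J(\mathbf Q_1)+(1-\mu)J(\mathbf Q_2).$$

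So the achievable set is convex. If $\mathbf Q_1$ and $\mathbf Q_2$ are feasible for $\nu(\mathbf y_1)$ and $\nu(\mathbf y_2)$, then $\mathbf Q$ is feasible for $\nu(\mu\mathbf y_1+(1-\mu)\mathbf y_2)$. Therefore

$$\nu(\mu\mathbf y_1+(1-\mu)\mathbf y_2)\ge\mu C(\mathbf Q_1)+(1-\mu)C(\mathbf Q_2).$$

Taking suprema over $\mathbf Q_1$ and $\mathbf Q_2$ proves concavity. Theorem 1 then gives the zero duality gap. □

In the undivided model, (5) is a deterministic function of $\mathbf H$ with one covariance matrix per link and subcarrier. It is thus a policy for the original problem, and it uses no outside randomness. The proof also dispenses with four ingredients of [6]: the existence of optimal allocations, their flatness in frequency, the passage from one subcarrier to the whole band, and the requirement that $M$ be large.

## 4. OTHER CHANNEL LAWS

Theorem 2 proves the result of [6] with "complex Gaussian" given its usual meaning of Rayleigh fading. However, [6] does not spell out the means of the gains or the dependence among different matrices. Section 4.1 shows that neither matters. Section 4.2 shows that the undivided model does need some hypothesis on the fading.

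### 4.1 Fading without Circular Symmetry

Without symmetry, we switch rapidly between the two policies as one gain varies. This is the classical chattering construction of control theory. Fix $0<\mu<1$, and let $\chi$ be the function of period one that equals $1$ on $[0,\mu)$ and $0$ on $[\mu,1)$. We need a special case of Fejér's lemma.

**LEMMA 2.** *If a real random variable $\xi$ has a density and $Z$ is an integrable random variable, then $\mathbb E[\chi(n\xi)Z]\to\mu\,\mathbb EZ$ as $n\to\infty$.*

PROOF. Let $g\in L^1(\mathbb R)$ be the density of $\xi$ multiplied by $\mathbb E[Z\mid\xi=x]$. We must show that $\int(\chi(nx)-\mu)g(x)\,dx\to0$. For the indicator of a bounded interval in place of $g$, full periods contribute nothing, so the integral has absolute value at most $1/n$. The claim therefore holds for step functions. It holds for $g$ because step functions are dense in $L^1(\mathbb R)$ and $|\chi-\mu|\le1$. □

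**THEOREM 3.** *Let $M\ge1$ and assume (1). In the undivided model, suppose that the real part $\xi$ of some entry of $\mathbf H$ has a density. Then $\nu$ is concave and the duality gap is zero.*

PROOF. Let $\mathbf Q_1,\mathbf Q_2$ be feasible for $\nu(\mathbf y_1),\nu(\mathbf y_2)$. Put $\mathbf y=\mu\mathbf y_1+(1-\mu)\mathbf y_2$, and fix $0<c<1$. Let the policy $\mathbf Q^{[n]}$ equal $c\mathbf Q_1$ where $\chi(n\xi)=1$, and $c\mathbf Q_2$ elsewhere. By Lemma 2,

$$J(\mathbf Q^{[n]})\to\mu J(c\mathbf Q_1)+(1-\mu)J(c\mathbf Q_2).$$

In particular, the average power of link $k$ tends to a limit of at most $c(1+y_k)$. If $1+y_k>0$, the budget of link $k$ is therefore met for large $n$. If $1+y_k=0$, then link $k$ is almost surely silent under both $\mathbf Q_1$ and $\mathbf Q_2$, and hence under $\mathbf Q^{[n]}$.

Thus $\mathbf Q^{[n]}$ is feasible for $\nu(\mathbf y)$ when $n$ is large, and

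$$\nu(\mathbf y)\ge\mu C(c\mathbf Q_1)+(1-\mu)C(c\mathbf Q_2).$$

Let $c\uparrow1$, using dominated convergence with the bound (3). Taking suprema over $\mathbf Q_1,\mathbf Q_2$ proves concavity, and Theorem 1 gives the zero duality gap. □

### 4.2 Channels without Fading

Positive duality gaps for finitely many deterministic subcarriers are known [8]. The following example shows that increasing $M$ need not remove them.

**PROPOSITION 1.** *In the undivided model, let $K=2$ and $N=1$, and let all gains, all $\rho_{ik}$, and both weights equal $1$. Then $\nu$ is not concave for any $M\ge2$, and the duality gap is positive for every odd $M\ge3$.*

PROOF. Let $x_m,z_m$ be the two powers on subcarrier $m$, and let the budgets be $b$ and $2-b$, where $0\le b\le2$. Then

$$C=\frac BM\sum_m\log_2\frac{(1+x_m+z_m)^2}{(1+x_m)(1+z_m)}\le\frac BM\sum_m\log_2(1+x_m+z_m)\le B\log_2\Big(1+\frac2M\Big)=:C^*.$$

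Equality holds exactly when $x_mz_m=0$ and $x_m+z_m=2/M$ for every $m$. This is possible exactly when $b$ is a multiple of $2/M$. The feasible set is compact, so the optimal value is less than $C^*$ for all other $b$. Comparing $b=0$, $1/M$, and $2$ shows that $\nu$ is not concave.

For odd $M$, the case $b=1$ gives $\nu(\mathbf 0)<C^*$. The optimal allocations for $b=0$ and $b=2$ both have value $C^*$, and their power vectors average to $\mathbf 1$. Averaging their Lagrangians gives $\Theta(\mathbf u)\ge C^*$ for all $\mathbf u$. □

## 5. RELATED WORK

The use of the perturbation function in duality theory is classical [1], and Theorem 1 is the standard argument, also stated as Theorem 1 of [6]. Yu and Lui [13] introduced the time-sharing condition for multi-carrier systems. The subband construction of Liu *et al.* [6] is of this type, and the divisible case of Theorem 2 is their idea applied to all subcarriers at once. Zhao and Pottie [14] studied the continuous-frequency problem through convex hulls.

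Luo and Zhang [7] proved a zero duality gap for continuous frequency by means of Lyapunov's theorem, and estimated the gap for finitely many tones in [8]. Ribeiro and Giannakis [11] and Rajawat *et al.* [10] applied Lyapunov's theorem to non-atomic fading. That method handles more general laws and rate functions than our phase argument. Its difficulty lies in Lyapunov's theorem itself, whose well-known short proof [5] rests on weak-* compactness and the Krein–Milman theorem.

The idea behind Section 3.2 has two close precedents. First, it is well known that an independent uniform variable convexifies a problem when policies may use it. Kalogerias and Pougkakiotis [4, Section 3.0] discuss this, with the variable added to the model, before treating general states by an extension of Lyapunov's theorem. Second, payoff-irrelevant information is used as a randomization device in the purification of mixed strategies in games; see Greinecker and Podczeck [3], who build on ideas of Aumann. Uniform channel phases have also been exploited for other purposes, such as ergodic interference alignment [2, 9].

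What we add is the observation that the MWSR problem under Rayleigh fading already contains such a device, the common phase, so that (5) can replace Lyapunov's theorem. We are not aware of an earlier proof along these lines. We claim no novelty for the technique of Section 4.1.

## 6. CONCLUSION

In this paper, we gave an elementary proof that the MWSR problem with channel-adaptive allocations has a concave perturbation function and a zero duality gap under Gaussian fading, for every number of subcarriers. Under Rayleigh fading, the proof is an exact time-sharing construction in the common phase of the channel. For Gaussian fading without circular symmetry, a rapid-switching argument gives the same two conclusions.
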